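# Quadratic Metric Elicitation at the Entropy Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiranandani, Mathur, Narasimhan and Koyejo elicit a concave quadratic metric of $k$ predictive rates with $O(k^2\log(1/\epsilon))$ pairwise comparisons. They assume that certain gradients do not vanish and that the oracle errs only on near-ties. We determine the query complexity of *every* family of quadratic metrics. Up to absolute constants, in the count and in the accuracy, it is the logarithm of the family's covering number in Kendall distance. The upper bound needs no concavity or regularity. It allows the oracle to answer any $\epsilon$-fraction of pairs adversarially, and it returns a metric with error $O(\epsilon)$. For example, a quadratic term of rank $s$ costs $O(ks\log(1/\epsilon))$ queries, and $s$ nonzero coefficients in unknown positions cost $O(s\log(k/\epsilon))$. We also bound the error in the coefficients, give a polynomial-time procedure for linear families, and show that the characterization fails for cubic metrics.

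## 1 Introduction

*How many comparisons does it take to learn what a user wants from a classifier?* In metric elicitation, a user (the oracle) sees pairs of classifiers and says which is better, and a performance metric is inferred from the answers [1, 2]. Each answer costs an expert's attention or an A/B test, so the number of queries matters.

Hiranandani et al. [4] extended this framework to quadratic metrics $\langle a,\mathbf r\rangle+\frac12\mathbf r^\top B\mathbf r$. Their main theorem concerns concave metrics whose gradient is nonzero at $k+2$ probe rates. It assumes that the oracle is right whenever the two values differ by more than $\epsilon_\Omega$. After $O(k^2\log(1/\epsilon))$ queries, the stated error in $a$ is
$$O\Big(\sqrt k\,\big(\epsilon+\sqrt{\varrho+\epsilon_\Omega/\varrho}\big)\Big),\tag{1}$$
where $\varrho$ is a probe radius. The stated error in $B$ is $k$ times larger.

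This leaves two problems. First, $k^2$ queries are too many when $k$ is large. The authors of [4] suggest fixing or sharing parameters in advance, but a user may care about a few *unknown* interactions, directions or pairs of groups. Second, a real user is not exactly quadratic, and may contradict the best quadratic fit on pairs that are far from tied. One such answer can mislead a binary search.

We address both problems with one geometric fact. Consider all quadratic metrics that disagree with a given one on at most a fraction $r$ of pairs. Nearly all of their disagreement falls in a single set of pairs of probability $O(r)$, whatever the dimension and the metric. A random query from this set is informative, and a small set of corrupted pairs is unlikely to contain it.

Our contributions are as follows.

- For every family with covering number $N$, we give a procedure that uses $O(\log N)$ queries and tolerates adversarial answers (Theorem 1). This is optimal for each family (Theorem 2).
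- We derive bounds for low-rank, sparse and group-fair metrics (Section 4).
- In the noise model of [4], we recover the coefficients with error nearly linear in $\epsilon_\Omega$, where (1) gives $\epsilon_\Omega^{1/4}$ at best (Corollary 1).
- For linear families, we recover the coefficients in polynomial time, still under adversarial answers (Theorem 3).
- We show that Theorem 1 is false in degree three (Proposition 3).

**Paper Organization.** Section 2 sets up the problem, Section 3 gives the procedure, and Section 4 treats specific families. Section 5 states the guarantees. Sections 6 and 7 cover related work and limitations. The proofs are in the appendices.

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. The Euclidean norm is $|\cdot|$. For a vector-valued function $f$ of a standard Gaussian vector, $\|f\|=(\mathbb E|f|^2)^{1/2}$. The vector $v\wedge v'=(v_iv'_j-v_jv'_i)_{i<j}$ has length $|v||v'|\sin\angle(v,v')$.

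## 2 Background

A randomized classifier for $k\ge2$ classes has a rate vector $\mathbf r\in[0,1]^k$, whose $i$-th entry is its accuracy on class $i$. Uniform guessing has rate $o=(1/k,\dots,1/k)$. As in [4], we are given a ball $\mathcal S$ of feasible rates, with center $o$ and radius $\rho\le1$. A query asks which of two rates in $\mathcal S$ is better.

### 2.1 Quadratic Performance Metrics

**Definition 1 (Quadratic metric).** A quadratic metric is a function $\phi(\mathbf r)=\langle a,\mathbf r\rangle+\frac12\mathbf r^\top B\mathbf r$, where $B$ is symmetric and $|a|^2+\|B\|_F^2=1$.

Comparisons do not always determine the coefficients. The functions $r_1$ and $r_1-r_1^2/4$ are concave, have nonzero gradients on $[0,1]^k$, and order that cube identically. So every coefficient bound, including (1), must involve a condition number. We first measure error by the induced ordering, and return to coefficients in Corollary 1.

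### 2.2 Metric Elicitation: Problem Setup

Fix a scale $\sigma\in(0,1]$. A *random pair* is $(o+\sigma(x+u),\,o+\sigma(x-u))$, where $x,u$ are independent standard Gaussian vectors in $\mathbb R^k$. Its two rates are independent with law $N(o,2\sigma^2I)$. We identify the pair with $(x,u)$. By Gaussian concentration, it leaves $\mathcal S$ with probability at most $\epsilon$ whenever
$$\sigma\le\sigma_\epsilon:=\frac{\rho}{\sqrt{2k}+2\sqrt{\ln(2/\epsilon)}}.$$

**Definition 2 (Kendall distance).** The distance $\tau(\phi,\psi)$ is the probability that $\phi$ and $\psi$ order a random pair differently. For a family $\mathcal F$, the covering number $N(\mathcal F,\epsilon)$ is the least size of a subset of $\mathcal F$ that comes within distance $\epsilon$ of every member.

**Definition 3 (Close oracle).** The oracle's answer may depend on the pair, on the past, and on its own randomness. The oracle is *$\epsilon$-close* to $\phi$ if, given any past, a fresh random pair has probability at most $\epsilon$ of leaving $\mathcal S$ or being answered contrary to $\phi$.

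A pair that leaves $\mathcal S$ is never posed, and we record an arbitrary answer for it. Definition 3 permits persistent errors of any size. In particular, the oracle need not follow a quadratic metric, or even be transitive. If a query is a random pair conditioned on a set $S$, its recorded answer is wrong with probability at most $\epsilon/\mathbb P(S)$.

## 3 Quadratic Metric Elicitation

### 3.1 Localizing the Disagreement

Call a map $x\mapsto v+Hx$ with $H$ symmetric a *field*. Its norm is the Frobenius norm of its coefficient matrix $[v,H]$. On the pair $(x,u)$, the two values of $\phi$ differ by exactly
$$2\sigma\langle u,g_\phi(x)\rangle,\qquad g_\phi(x)=a+Bo+\sigma Bx.$$
We may therefore work with nonzero fields in place of metrics. Put
$$\mathrm{Dis}(g,h)=\{(x,u):\langle u,g(x)\rangle\langle u,h(x)\rangle<0\},\qquad \tau(g,h)=\mathbb P(\mathrm{Dis}(g,h)).$$
Ties have probability zero.

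**Proposition 1 (Localization).** *There is an absolute constant $C_0\ge1$ with the following property. For every nonzero field $g$ and every $r\in(0,1]$, there is a set of pairs $S=S(g,r)$ with $r\le\mathbb P(S)\le C_0r$ such that, for every nonzero field $h$:*

*(a) if $\tau(g,h)\le r$, then $\mathbb P(\mathrm{Dis}(g,h)\setminus S)\le r/16$;*

*(b) if $\tau(g,h)\ge r$, then $\mathbb P(\mathrm{Dis}(g,h)\cap S)\ge15r/16$.*

We write $S(\phi,r)$ for $S(g_\phi,r)$.

### 3.2 Selecting a Metric

The procedure keeps a weight on each of finitely many candidates. When much of the weight lies in a small ball, it tests the center of that ball. Otherwise it asks a query that divides the weight. Below, $\mathrm{Ball}(\psi,r)$ is the set of candidates at Kendall distance at most $r$ from a candidate $\psi$.

> **Algorithm 1**
>
> **Input:** $N$ candidate metrics, a noise bound $\nu$, and a failure probability $\delta$.
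>
> Set $A=2048C_0$ and $R=A\nu$. If $8R>1$, return any candidate. Otherwise give every candidate weight 1 and start an empty list. Run $\lceil A\ln(N/\delta)\rceil$ rounds. In each, let $\mu$ denote the normalized weights and perform one of the following steps.
>
> **Test.** If $\mu(\mathrm{Ball}(\psi_0,R))\ge1/4$ for some $\psi_0$, query $\lceil40C_0^2\rceil$ random pairs conditioned on $S=S(\psi_0,8R)$. If the fraction of answers contradicting $\psi_0$ is at most $4R/\mathbb P(S)$, append $\psi_0$ to the list. Otherwise halve all weights in $\mathrm{Ball}(\psi_0,R)$.
>
> **Split.** If there is no such $\psi_0$, let $r$ be the least radius of a ball of mass at least $1/4$. If possible, choose $\psi_0$ with $\mu(\mathrm{Ball}(\psi_0,r/4))\ge1/8$. Otherwise choose $\psi_0$ with $\mu(\mathrm{Ball}(\psi_0,r))\ge1/4$. Query one random pair conditioned on $S(\psi_0,r)$, and halve the weight of every contradicted candidate.
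>
> **Output:** a list entry within $16R$ of more than half of the entries, counted with repetition. If there is none, output any candidate.

**Technical novelty.** For homogeneous halfspaces, the analogue of Proposition 1(a) is the margin lemma of Balcan and Long [6], and $S$ is a band around a hyperplane. Here the decision boundary is a quadric, which may be singular. Kendall distance is also not comparable to the distance between coefficients, even locally. We show that a Kendall ball of radius $r$ lies within $O(r)$ of a *line segment* of fields. We then build $S$ from bands of varying width around the decision boundaries of the two endpoints.

## 4 Eliciting Structured and Fairness Metrics

The only property of a family that affects the query count is its covering number.

**Proposition 2.** *Let $0<\epsilon<1/2$. If the coefficients of the metrics in $\mathcal F$ lie in a union of $L$ linear spaces of dimension $d$, then $\ln N(\mathcal F,\epsilon)\le\ln L+Cd\ln(1/\epsilon)$. If $\operatorname{rank}B\le s$ throughout $\mathcal F$, then $\ln N(\mathcal F,\epsilon)\le Ck(s+1)\ln(1/\epsilon)$.*

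The fair metrics of [4] are also covered. For $m$ groups, they have the form
$$(1-\lambda)\langle a,\mathbf 1-\mathbf r\rangle+\frac\lambda2\sum_{i<j}(\mathbf r^i-\mathbf r^j)^\top B^{ij}(\mathbf r^i-\mathbf r^j),$$
where the overall rate $\mathbf r$ is a known linear function of the group rates $\mathbf r^i$. This is a quadratic function on $\mathbb R^{mk}$. In the setting of [4], a ball around $(o,\dots,o)$ is feasible. Proposition 2 and Theorems 1 and 2 do not depend on the location of the center, so they apply in this space.

With Theorem 1 below, we obtain the following counts for $s\ge1$ and constant failure probability.

| Family | Queries |
|---|---|
| All quadratic metrics | $O(k^2\log(1/\epsilon))$ |
| $B$ of rank at most $s$ | $O(ks\log(1/\epsilon))$ |
| $s$ nonzero coefficients, in unknown positions | $O(s\log(k/\epsilon))$ |
| Fair metrics that penalize $s$ unknown pairs of groups | $O(sk^2\log(1/\epsilon)+s\log m)$ |
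| Any list of $N$ quadratic metrics | $O(\log N)$ |

The procedures of [4] use $\tilde O(k^2)$ queries for quadratic metrics and $\tilde O(m^2k^2)$ for fair metrics. We do not need to know which kind of structure is present, because taking a union of $L$ families adds only $O(\log L)$ to the largest count.

## 5 Guarantees

Throughout this section, $\epsilon,\delta\in(0,1/2)$.

**Theorem 1.** *Let $\mathcal F$ be any family of quadratic metrics, and let the oracle be $\epsilon$-close to some $\phi\in\mathcal F$. Run Algorithm 1 with $\nu=2\epsilon$ on a smallest $\epsilon$-cover of $\mathcal F$. It asks at most*
$$C\log\frac{N(\mathcal F,\epsilon)}{\delta}$$
*queries. With probability at least $1-\delta$, it returns $\hat\phi\in\mathcal F$ with $\tau(\phi,\hat\phi)\le C\epsilon$. The constant $C$ does not depend on $k,\sigma,\mathcal F$ or $\phi$.*

**Theorem 2 (Lower Bound).** *Let $\mathcal F$ be any family of quadratic metrics. Suppose that, for every $\phi\in\mathcal F$ and with error-free answers, a procedure achieves $\tau(\phi,\hat\phi)\le\epsilon$ with probability at least $1/2$. Then it asks at least $\log_2N(\mathcal F,2\epsilon)-1$ queries in the worst case.*

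We next return to the noise model and error measure of [4]. Let $\gamma$ be the Frobenius distance from $[a,B]$ to the matrices of rank at most one. The two indistinguishable metrics in Section 2.1 have $\gamma=0$.

**Corollary 1 (Coefficients).** *Let $\phi\in\mathcal F$ have $\gamma>0$, and let $\sigma\le\sigma_\epsilon$. Suppose that the oracle is right whenever the two values of $\phi$ differ by more than $\epsilon_\Omega$. Then $C\log(N(\mathcal F,\epsilon)/\delta)$ queries give, with probability at least $1-\delta$,*
$$|a-\hat a|+\|B-\hat B\|_F\le\frac{C}{\gamma\sigma^2}\Big(\epsilon+\frac{\epsilon_\Omega}{\sigma^2}\ln\Big(e+\frac{\sigma^2}{\epsilon_\Omega}\Big)\Big).$$
*The bound still holds if a further set of pairs of probability $\epsilon$ is answered adversarially.*

To compare with (1), take $\sigma=\sigma_\epsilon$. The first term falls below a target $\epsilon'$ when $\log(1/\epsilon)$ is of order $\log(k/(\rho\gamma\epsilon'))$. The noise term is $\tilde O(k^2\epsilon_\Omega/(\gamma\rho^4))$. Bound (1) suppresses $\rho$ and the conditioning, and its noise term is at least $(k^2\epsilon_\Omega)^{1/4}$.

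Algorithm 1 stores a cover, which can be exponentially large. For linear families, including the full class, we can avoid this under a quantitative form of the assumption $\nabla\phi(o)\ne0$ made in [4].

**Theorem 3 (Polynomial time).** *There is an absolute constant $\beta>0$ such that the following holds. Let the coefficients of $\phi$ lie in a given linear space of dimension $d$. Suppose that $\gamma>0$, that $\sigma\le\beta|\nabla\phi(o)|$, and that the oracle is $\epsilon$-close to $\phi$. Then a polynomial-time procedure achieves*
$$|a-\hat a|+\|B-\hat B\|_F\le\frac{C\epsilon}{\gamma\sigma^2}$$
*with probability at least $1-\delta$. It asks $O\big(d\log\frac1\epsilon\,\log\frac{\log(1/\epsilon)}{\delta}\big)$ queries, in $O(\log\frac1\epsilon)$ batches.*

## 6 Related Work

Metric elicitation was introduced for linear and linear-fractional metrics [1, 2] and then extended to group fairness [3]. The closest work is [4], from which we take the problem and the feasible ball. Its lower bound concerns the full class. Among other results on comparison queries, Tao et al. [10] estimate a gradient direction with $O(k\log(1/\epsilon))$ exact comparisons and test a proposed direction with $O(1)$. Kumar and Dasgupta [11] learn a Mahalanobis matrix with $\tilde O(k^2)$ triplet queries. These results do not cover arbitrary subfamilies or adversarial answers.

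Our methods build on active learning. Localization for halfspaces is developed in [6, 7]. Zhang and Chaudhuri [8] define the corresponding abstention quantity for general classes. Proposition 1(a) is a dimension-free bound of this type for quadratic preferences. The proof of Theorem 3 adapts the technique of compressing a Gaussian along the current normal and estimating first moments [12].

The split step follows Dasgupta's splitting approach [5] and the randomized multiplicative-weights algorithm of Price and Zhou [9]. Their algorithm comes within a factor $O(\log N)$ of the optimal query count for any class, which leaves the value of that optimum open. Under a constant splitting condition, they obtain $O(\log N\log\log N)$ queries. We prove a splitting bound for all quadratic families, and our test step replaces their final tournament and removes its extra factor. Theorem 2 is the standard packing argument [13].

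## 7 Discussion

For quadratic metrics, the counting bound is achievable for every family, even under adversarial answers.

**Higher Order Polynomials.** An extension to polynomial metrics is outlined in [4]. Theorem 1 has no such extension without further assumptions.

**Proposition 3.** *For every $N\ge2$ and every $\sigma$, there are $N$ cubic metrics at pairwise Kendall distance at least $c/N^2$ such that identifying the oracle's metric with probability $1/2$ takes at least $N/2-1$ error-free queries.*

**Limitations.** Theorem 1 bounds the number of queries only. We do not give polynomial-time procedures that attain the low-rank and sparse counts. Both procedures need an upper bound on the noise, and the constants are not optimized. Kendall distance describes preferences near $o$, so conclusions about distant rates go through Corollary 1 and depend on $\gamma$. We do not claim that the dependence of that corollary on $k$ and $\rho$ is optimal.

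## Appendix A: Geometry of Quadratic Preferences (Proof of Proposition 1)

We use two standard facts about a nonzero vector-valued polynomial $f$ of a standard Gaussian vector. Their constants do not depend on the dimensions.

- **(G1)** If $\deg f\le2$, then $(\mathbb E|f|^p)^{1/p}\le C_p\|f\|$ for each fixed $p$, by hypercontractivity. By the Paley–Zygmund inequality, it follows that $\mathbb P(|f|\ge\|f\|/2)\ge c$.
- **(G2)** If $f$ is affine, then $\mathbb P(|f|\le t\|f\|)\le Ct$ for all $t>0$. This is the Carbery–Wright inequality [14], applied to $|f|^2$.

Write $\theta_{g,h}(x)=\angle(g(x),h(x))$. Conditioning on $x$ gives $\tau(g,h)=\mathbb E\theta_{g,h}/\pi$. We also have
$$\theta_{g,g+\xi}\le\pi\min\{1,|\xi|/|g|\},\qquad \tau(g,g+\xi)\le C\sqrt{\|\xi\|/\|g\|}.\tag{2}$$
The first inequality is elementary. With (G2), it gives $\tau(g,g+\xi)\le Ct+\|\xi\|/(t\|g\|)$ for every $t>0$, which yields the second. In particular, $\tau$ is continuous on nonzero fields.

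### A.1 Kendall Balls Lie Near Segments

For a unit field $g$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of its coefficient matrix, and let $e_1$ be a top left singular vector. Put $\gamma(g)=\sqrt{1-\lambda_1}$. Let $V_g$ be the plane spanned by the two fields $x\mapsto e_1$ and $x\mapsto\langle e_1,x\rangle e_1$.

**Lemma 1.** *Let $g,h$ be unit fields, and write $h=\alpha g+\xi$ with $\mathbb E\langle g,\xi\rangle=0$. Then*
$$\|g\wedge h\|\le C\tau(g,h),\qquad \gamma(g)\|\xi\|+\operatorname{dist}(\xi,V_g)\le C\|g\wedge h\|,\qquad \operatorname{dist}(g,V_g)\le\sqrt2\,\gamma(g).$$

*Proof.* Since $|g\wedge h|\le|g||h|\theta_{g,h}$, Cauchy–Schwarz gives $\mathbb E|g\wedge h|^{1/2}\le(\pi\tau(g,h))^{1/2}$. The first claim follows from (G1).

Rotate the input and output coordinates together so that the left singular vectors become the axes. Let $M_i$ and $X_i$ be the rows of the coefficient matrices of $g$ and $\xi$. The $M_i$ are orthogonal, and $|M_i|^2=\lambda_i$.

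The $(i,j)$ coordinate of $g\wedge h=g\wedge\xi$ is a quadratic form in $(1,x)$. Its matrix $Q_{ij}$ is the symmetric part of $M_i\otimes X_j-M_j\otimes X_i$, so it has rank at most four. A quadratic form in $(1,x)$ with matrix $Q=\begin{pmatrix}q_0&v^\top\\v&Q'\end{pmatrix}$ has second moment
$$(q_0+\operatorname{tr}Q')^2+4|v|^2+2\|Q'\|_F^2.\tag{3}$$
If $Q$ has rank at most four, then $|\operatorname{tr}Q'|\le2\|Q'\|_F$, so (3) lies between $c\|Q\|_F^2$ and $C\|Q\|_F^2$. Expanding the squares gives
$$2\sum_{i<j}\|Q_{ij}\|_F^2=\sum_i(1-\lambda_i)|X_i|^2+\sum_{i,j}\langle M_i,X_j\rangle^2-\Big(\sum_i\langle M_i,X_i\rangle\Big)^2.$$
The last term is zero. Also $1-\lambda_i\ge\gamma(g)^2$ for all $i$, and $1-\lambda_i\ge1/2$ for $i\ge2$. Hence both $\gamma(g)^2\|\xi\|^2$ and $\sum_{i\ge2}|X_i|^2$ are at most $C\|g\wedge h\|^2$.

The linear part of $\xi$ is symmetric, so $\operatorname{dist}(\xi,V_g)^2\le2\sum_{i\ge2}|X_i|^2$. This proves the second claim. The same inequality for $g$ proves the third. ∎

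**Lemma 2.** *Let $g$ be a unit field and let $r\le c$. Every unit field $h$ with $\tau(g,h)\le r$ satisfies $\mathbb E\langle g,h\rangle\ge c$. Moreover, the set of fields*
$$\mathcal B=\{h:\tau(g,h)\le r,\ \mathbb E\langle g,h\rangle=1\}$$
*lies within norm distance $Cr$ of a segment whose endpoints $h_+,h_-$ belong to $\mathcal B$.*

*Proof.* For a unit field $h$, (G2) gives $\mathbb E|g||h|\ge c$. By (G1) and the inequality $(1-\cos\theta)^2\le2\theta$, we have $\mathbb E[|g||h|(1-\cos\theta_{g,h})]\le C\sqrt r$. This proves the first claim. It follows that $1\le\|h\|\le C$ on $\mathcal B$, so $\mathcal B$ is compact.

For $h\in\mathcal B$, put $\xi=h-g$, which is orthogonal to $g$. Lemma 1 gives $\gamma(g)\|\xi\|+\operatorname{dist}(\xi,V_g)\le Cr$. If $\gamma(g)\ge1/2$, take $h_\pm=g$.

Otherwise, let a subscript $V$ denote projection onto $V_g$. Then $\|g_V\|\ge1/\sqrt2$, and
$$|\mathbb E\langle\xi_V,g_V\rangle|=|\mathbb E\langle\xi_V-\xi,g\rangle|\le Cr.$$
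Let $\zeta\in V_g$ be a unit field orthogonal to $g_V$. We have shown that $\mathcal B$ lies within $Cr$ of the line $g+\mathbb R\zeta$. Let $h_\pm$ maximize and minimize $\mathbb E\langle h,\zeta\rangle$ over $\mathcal B$. Each $h\in\mathcal B$ is within $Cr$ of the point of $[h_-,h_+]$ that has the same $\zeta$-coordinate. ∎

### A.2 Perturbations of a Fixed Field

A perturbation of norm $r$ can move a field by about $r\log(1/r)$ in Kendall distance. This can happen when the field nearly vanishes on a hyperplane. The following quantity detects such perturbations:
$$J_r(f,\xi)=\mathbb E\,\frac{|f\wedge\xi|}{(|f|+r^{1/10})^2}.$$

**Lemma 3.** *Let $f$ be a unit field and let $r\le c$. Call a field $\xi$ admissible if $\|\xi\|\le r$ and there is a unit field $f'$ with $\tau(f,f')\le r$ and $J_r(f',\xi)\le r$. There is a function $w(x)>0$ such that*
$$\mathbb Ew\le Cr,\qquad \mathbb E[\theta_{f,f+\xi}^2/w]\le Cr\quad\text{for every admissible }\xi.$$

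*Proof.* Write $\theta=\theta_{f,f+\xi}$. Say that a weight $w$, chosen independently of $\xi$, *controls* a function $F\ge0$ if $\mathbb Ew\le Cr$ and $\mathbb E[F^2/w]\le Cr$. A sum of boundedly many controlled functions is controlled by the sum of their weights.

Let $b$ be an eigenvalue of largest modulus of the linear part of $f$, with unit eigenvector $\mathbf e$. If $b=0$, then $|f|=1$, and $w=r$ works by (2). Otherwise write $x=s\mathbf e+y$ with $y\perp\mathbf e$. Then
$$f(x)=\ell\,\mathbf e+q(y),\qquad \ell=b(s-t),$$
for some $t\in\mathbb R$ and some affine $q$ with values orthogonal to $\mathbf e$. The variables $\ell$ and $y$ are independent.

**Step 1: the case $\|q\|\ge1/10$.** The function $|q|$ is $|b|$-Lipschitz and has mean at least $c$. For $v\le c$, (G2) and Gaussian concentration give
$$\mathbb P(|q|\le v)\le\min\{Cv,e^{-c/b^2}\}\le Cv^{3/4}|b|.$$
Also $\mathbb P(|\ell|\le v)\le v/|b|$. Thus $\mathbb P(|f|\le v)\le Cv^{7/4}$, and so $\mathbb E|f|^{-3/2}\le C$. Take $w=r/|f|$. Then $\mathbb Ew\le Cr$. By (2), Hölder's inequality and (G1),
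$$\mathbb E[\theta^2/w]\le\frac{\pi^2}{r}\,\mathbb E\frac{|\xi|^2}{|f|}\le Cr.$$

**Step 2: reduction to one inequality.** From now on, $\|q\|<1/10$. Put $T=\sqrt{1+t^2}$, so that $0.99\le b^2T^2\le1$. On the event $I=\{|\ell|\le1/4\}$ we have $|s-t|\le T/3$. Hence the density $p$ of $\ell$ satisfies
$$p(v)+|p'(v)|\le Ce^{-cT^2}\qquad\text{for }|v|\le1/4.\tag{4}$$
Define
$$\Sigma=|q|+r,\qquad \omega=\frac1{|\ell|+\Sigma},\qquad U=r\Sigma\omega^2(1+|\xi|/r)^2.$$
We claim that
$$\mathbb E[\Sigma\omega^2(1+|\xi|/r)^4]\le C.\tag{5}$$
Outside $I$, use $\Sigma\omega^2\le4$ and (G1). On $I$, use $|\xi(x)|\le|\xi(y)|+2Tr$ and integrate over $\ell$ first. Since $\int_{\mathbb R}\Sigma(|v|+\Sigma)^{-2}\,dv=2$, (4) bounds this part by $CT^4e^{-cT^2}\le C$.

Let $\xi^\perp$ be the component of $\xi$ orthogonal to $\mathbf e$. Put $\eta(y)=\xi^\perp(t\mathbf e+y)$ and $\kappa=\|\eta\|\le2Tr$. Then
$$\big||f\wedge\xi|-|\ell||\xi^\perp|\big|\le|q||\xi|\le U/\omega^2,\qquad |\xi^\perp-\eta|\le|s-t|\,r\le2Tr|\ell|.\tag{6}$$
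Note that $1/\omega\le2(|f|+r)$. If $|f|\ge2(|\xi|+r)$, then $\theta\le\frac\pi2\sin\theta\le C\omega^2|f\wedge\xi|$. If not, then $U\ge1/36$. In both cases, (6) gives
$$\theta\le C\big(U+|\xi|+Tr\mathbf 1_I+\omega|\eta|\mathbf 1_I\big).\tag{7}$$
By (5), the weight $r\Sigma\omega^2$ controls $U$. By (4), the constant weight $r$ controls the next two terms.

It remains to treat the last term. For $z\in\{r,r^{1/10}\}$, put $L_z=\ln(1/(\|q\|+z))$, which is at least 1 for small $r$. Let $\Delta(y)=\big|\ln(|q(y)|/\|q\|)\big|$, with $\Delta=0$ if $q\equiv0$. By (G1) and (G2), $\|\Delta\|\le C$. For $j\in\{0,1\}$,
$$\mathbb E\Big[\frac{|\ell|^j\,\mathbf 1_I}{(|\ell|+|q|+z)^{j+1}}\ \Big|\ y\Big]=2p(0)L_z+O\Big(\frac{1+\Delta}{T}\Big).\tag{8}$$
To see this, first replace $p(v)$ by $p(0)$, which costs $Ce^{-cT^2}$ by (4). The remaining integral is $2\ln\big(1+\frac1{4(|q|+z)}\big)+O(1)$. Replacing $|q|$ by $\|q\|$ changes this logarithm by at most $\Delta$, after which it equals $L_z+O(1)$. Finally, $p(0)\le C/T$.

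Put $\Lambda=p(0)L_r+1/T$. By (8) with $j=0$, Cauchy–Schwarz and (G1),
$$\mathbb E[\omega\mathbf 1_I]\le C\Lambda,\qquad \mathbb E[\omega|\eta|^2\mathbf 1_I]\le C\Lambda\kappa^2.$$
So the weight $r+r\omega\mathbf 1_I/\Lambda$ controls the last term of (7), provided that $\Lambda\kappa\le Cr$. Since $\kappa\le2Tr$, it is enough to prove
$$p(0)L_r\kappa\le Cr.\tag{9}$$
This is immediate if $p(0)T\ln(1/r)\le1$. By (4), we may therefore assume that $T^2\le C\ln\ln(1/r)$.

**Step 3: the field $f'$ satisfies $\|f-f'\|\le Cr^{1/5}$.** Lemma 2 gives $\mathbb E\langle f,f'\rangle>0$. If $\gamma(f)\ge\sqrt r$, Lemma 1 then gives $\|f-f'\|\le C\sqrt r$.

Otherwise, Lemma 1 places $f$ and $f'$ within $C\sqrt r$ of unit fields $f_1,f_1'\in V_f$. By (2), $\tau(f_1,f_1')\le Cr^{1/4}$. Each of these two fields is $e_1$ times an affine function of $s_1=\langle e_1,x\rangle$. Their Kendall distance is the probability that the two functions differ in sign.

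The slope of $f_1$ has modulus at least $|b|-C\sqrt r\ge1/(2T)$. Hence
$$f_1=\pm\frac{s_1-t_1}{\sqrt{1+t_1^2}}\,e_1\qquad\text{with }|t_1|\le2T.$$
Each of the two intervals of length $r^{1/5}$ adjacent to $t_1$ has Gaussian measure at least $r^{1/5}e^{-CT^2}$. For small $r$, this exceeds $\tau(f_1,f_1')$. So $f_1'$ changes sign within $r^{1/5}$ of $t_1$, in the same direction as $f_1$. The displayed field is a 1-Lipschitz function of $t_1$, so $\|f_1-f_1'\|\le r^{1/5}$, as required.

**Step 4: proof of (9).** Let $z=r^{1/10}$. The map $v\mapsto v/(|v|+z)^2$ on $\mathbb R^k$ is $z^{-2}$-Lipschitz. By Step 3,
$$J_r(f,\xi)\le J_r(f',\xi)+z^{-2}\|f-f'\|\,\|\xi\|\le Cr.$$
In the other direction, (4), (5), (6) and (8) with $j=1$ give
$$J_r(f,\xi)\ge\mathbb E\frac{|\ell||\eta|\mathbf 1_I}{(|\ell|+|q|+z)^2}-\mathbb EU-2Tr\,\mathbb P(I)\ge2p(0)L_z\,\mathbb E|\eta|-Cr.$$
By (G1), $\mathbb E|\eta|\ge c\kappa$. Since $\|q\|+z\le2(\|q\|+r)^{1/10}$ and $L_z\ge1$, we have $L_r\le20L_z$. This proves (9). ∎

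### A.3 Proof of Proposition 1

Normalize $\|g\|=1$. If $r$ exceeds a small absolute constant, let $S$ contain all pairs. Otherwise take $\mathcal B$ and $h_\pm$ from Lemma 2. By rescaling, it suffices to prove (a) for $h\in\mathcal B$.

Write $h=\bar h+\xi$, where $\bar h=\lambda h_++(1-\lambda)h_-$, $\lambda\in[0,1]$ and $\|\xi\|\le Cr$. We treat $\lambda\ge1/2$; the other case is symmetric.

If a convex combination of two fields disagrees with $g$ on a pair, so does one of the two fields. Hence $\tau(g,\bar h)\le2r$, and both $\tau(\bar h,h)$ and $\tau(\bar h,h_+)$ are at most $3r$. The same observation, applied to $h=\lambda(h_++\xi/\lambda)+(1-\lambda)h_-$, shows that up to a null set,
$$\mathrm{Dis}(g,h)\subseteq\mathrm{Dis}(g,h_-)\cup\mathrm{Dis}(g,h_+)\cup\mathrm{Dis}(h_+,h_++\xi/\lambda).\tag{10}$$

Put $f'=\bar h/\|\bar h\|$ and $\xi'=\xi/\|\bar h\|$, and note that $1\le\|\bar h\|\le C$. By (2),
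$$|f'\wedge\xi'|\le|f'|(|f'|+|\xi'|)\,\theta_{\bar h,h}\le|f'|^2\theta_{\bar h,h}+\pi|\xi'|^2.$$
Thus $J_{Kr}(f',\xi')\le3\pi r+Cr^{9/5}\le Cr$, uniformly in $K\ge1$. The field $\xi/(\lambda\|h_+\|)$ is a bounded multiple of $\xi'$. So, for a large absolute constant $K$, it is admissible for $f=h_+/\|h_+\|$ at radius $Kr$.

Lemma 3 now gives a weight $w_+$, independent of $h$, with $\mathbb Ew_+\le Cr$ and $\mathbb E[\theta^2/w_+]\le Cr$, where $\theta=\theta_{h_+,h_++\xi/\lambda}$. Define $w_-$ in the same way from $h_-$. For a constant $K'$, let
$$S_\pm=\{(x,u):|\langle u,h_\pm(x)\rangle|\le K'w_\pm(x)\,|h_\pm(x)|\}.$$
Then $\mathbb P(S_\pm)\le K'\,\mathbb Ew_\pm\le CK'r$.

Fix $x$, and project $u$ onto a plane that contains $h_+(x)$ and $\xi(x)$. The length $\varrho$ of the projection is independent of its direction and has mean less than $\pi$. The last set in (10) is a double wedge of probability $\theta/\pi$, on which $|\langle u,h_+\rangle|\le\theta\varrho|h_+|$. By Markov's inequality, the part of this wedge outside $S_+$ has probability at most $\theta^2/(K'w_+)$. Averaging over $x$ gives at most $Cr/K'$, which is at most $r/16$ for a large absolute $K'$.

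Part (a) therefore holds for
$$S=\mathrm{Dis}(g,h_+)\cup\mathrm{Dis}(g,h_-)\cup S_+\cup S_-,$$
enlarged if necessary so that $\mathbb P(S)\ge r$.

For (b), if $h$ is a negative multiple of $g$, then $\mathrm{Dis}(g,h)$ has full probability and the claim holds. Otherwise the segment $[g,h]$ avoids zero. By continuity, it contains a field $h'$ with $\tau(g,h')=r$. Since $\mathrm{Dis}(g,h')\subseteq\mathrm{Dis}(g,h)$, part (a) for $h'$ gives the claim. ∎

## Appendix B: Query Complexity

**Proof of Theorem 1.** Choose a candidate $\phi^*$ within $\epsilon$ of $\phi$. The oracle is $\nu$-close to $\phi^*$. If $8R>1$, the error bound is trivial. Otherwise, call a candidate *near* if it is within $8R$ of $\phi^*$, and *far* if it is not. Let $n_{\rm near}$ and $n_{\rm far}$ count the list entries of each kind, and set
$$Z=\frac{\text{total weight}}{\text{weight of }\phi^*}\cdot2^{\,n_{\rm far}-n_{\rm near}}.$$
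Initially $Z=N$. We show that each round multiplies $Z$ by at most $1-1/A$ in conditional expectation.

*Test rounds.* If $\phi^*\in\mathrm{Ball}(\psi_0,R)$, each answer contradicts $\psi_0$ with conditional probability at most $(R+\nu)/\mathbb P(S)\le2R/\mathbb P(S)$. If $\psi_0$ is far, Proposition 1(b) makes this probability at least $(7.5R-\nu)/\mathbb P(S)\ge6R/\mathbb P(S)$. In both cases the gap to the threshold is at least $1/(4C_0)$. By the Azuma–Hoeffding inequality, the test rejects in the first case, or accepts in the second, with probability at most $e^{-5}<0.01$.

A rejection multiplies the total weight by at most $7/8$. There are three cases.

- If $\psi_0$ is far, the expected factor in $Z$ is at most $7/8+0.02$.
- If $\psi_0$ is near and $\phi^*\notin\mathrm{Ball}(\psi_0,R)$, the factor is at most $7/8$.
- If $\phi^*\in\mathrm{Ball}(\psi_0,R)$, the expected factor is at most $1/2+0.02$.

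Each bound is below $1-1/A$.

*Split rounds.* Here $R<r\le1$. Let $S=S(\psi_0,r)$, and draw $\psi,\psi'$ independently from $\mu$. We claim that, with probability at least $1/32$,
$$\mathbb P(\mathrm{Dis}(g_\psi,g_{\psi'})\cap S)\ge r/8.\tag{11}$$

Suppose first that $\mu(\mathrm{Ball}(\psi_0,r/4))\ge1/8$. By the minimality of $r$, at least $3/4$ of the mass lies at distance $r$ or more from $\psi_0$. If $\psi$ is in the small ball and $\psi'$ is at such a distance, Proposition 1(b) bounds the left side of (11) from below by $15r/16-r/4$.

Otherwise, every ball of radius $r/4$ has mass below $1/8$. With probability at least $\frac14\cdot\frac18$, both draws lie in $\mathrm{Ball}(\psi_0,r)$ and $\tau(\psi,\psi')>r/4$. Proposition 1(a) then gives the lower bound $r/4-2r/16$. This proves the claim.

So the two draws disagree on the query with probability at least $1/(256C_0)$. Let $m$ be the mass contradicted by the answer. Whichever answer is given, the two draws disagree on that query with probability $2m(1-m)$. Hence $\mathbb Em\ge1/(512C_0)$.

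The total weight is multiplied by $1-m/2$. The weight of $\phi^*$ is halved with probability at most $\nu/\mathbb P(S)\le1/A$. The expected factor in $Z$ is therefore at most
$$1-\frac1{1024C_0}+\frac1A=1-\frac1A.$$

*Output.* After the last round, $\mathbb EZ\le\delta$. So with probability at least $1-\delta$ we have $Z<1$, which forces $n_{\rm near}>n_{\rm far}$. Every near entry then qualifies as an output, and every qualifying entry is within $16R$ of a near entry. Thus $\tau(\hat\phi,\phi)\le24R+\epsilon\le C\epsilon$. Each round uses a bounded number of queries. ∎

**Proof of Theorem 2.** Take a maximal subset of $\mathcal F$ with pairwise distances above $2\epsilon$. It has at least $N(\mathcal F,2\epsilon)$ members. Once its random bits are fixed, a procedure with $n$ queries has at most $2^n$ outputs. Each output is within $\epsilon$ of at most one member. Averaging over the members and the random bits gives $2^n\ge N(\mathcal F,2\epsilon)/2$. ∎

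**Proof of Proposition 2.** The map $(a,B)\mapsto g_\phi$ is linear and invertible. By (2), it suffices to cover the unit fields $g_\phi/\|g_\phi\|$ by sets of diameter $c\epsilon^2$, and to choose one member of $\mathcal F$ from each.

The unit sphere of a $d$-dimensional space has a $t$-net of size at most $(3/t)^d$, which gives the first bound. In the second case, the coefficient matrix of $g_\phi$ has rank at most $s+1$. The $k\times(k+1)$ matrices of unit Frobenius norm and rank at most $s+1$ have a $t$-net of size at most $(9/t)^{(2k+2)(s+1)}$ [15, Lemma 3.1]. ∎

**Proof of Proposition 3.** Let $s=(r_1-1/k)/(\sqrt2\sigma)$. On a random pair, its two values $s,s'$ are independent standard Gaussians. For $j=1,\dots,N$, put $v=s-3j/N$ and $\phi_j=v^3-v/N^2$. The two values of $\phi_j$ differ by
$$(s-s')\,(v^2+vv'+v'^2-N^{-2}).$$
So $\phi_j$ orders pairs as $s$ does, except on the ellipse $v^2+vv'+v'^2\le N^{-2}$, inside which the order is reversed. On this ellipse $|v|\le2/(\sqrt3N)$, so the $N$ ellipses are disjoint. They lie in a fixed bounded region, so each has probability at least $c/N^2$.

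Fix the random bits of a procedure with $n$ queries, and answer according to $s$. The queries meet at most $n$ ellipses. All other $\phi_j$ produce the same answers, and hence the same output. The success probability, averaged over $j$, is at most $(n+1)/N$. ∎

## Appendix C: Recovering the Coefficients

Since $|o|\le1$ and $\sigma\le1$, the linear map $(a,B)\mapsto g_\phi$ multiplies norms by a factor between $\sigma/2$ and $2$.

**Lemma 4.** *Let $\phi,\hat\phi$ be quadratic metrics with $\|g_\phi\wedge g_{\hat\phi}\|\le\nu\|g_\phi\|\|g_{\hat\phi}\|$ and $\mathbb E\langle g_\phi,g_{\hat\phi}\rangle>0$. Then $|a-\hat a|+\|B-\hat B\|_F\le C\nu/(\gamma\sigma^2)$.*

*Proof.* Consider the unit fields $G(x)=a+Bx$ and $\hat G(x)=\hat a+\hat Bx$. We have $\gamma(G)=\gamma$ and $g_\phi(x)=G(o+\sigma x)$. The substitution $(1,x)\mapsto(1,o+\sigma x)$ is given by a linear map whose inverse has norm at most $2/\sigma$. The norm equivalence after (3) therefore gives
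$$\|G\wedge\hat G\|\le C\sigma^{-2}\|g_\phi\wedge g_{\hat\phi}\|\le C\sigma^{-2}\nu\|g_\phi\|.$$
By Lemma 1, one of $\|\hat G-G\|$ and $\|\hat G+G\|$ is at most $\eta\|g_\phi\|$, where $\eta=C\nu/(\gamma\sigma^2)$. If $\eta\ge1/2$, the claim is trivial. Otherwise the second alternative would give $\|g_{\hat\phi}+g_\phi\|<\|g_\phi\|$, which contradicts the positive inner product. ∎

**Proof of Corollary 1.** Conditioning on $x$ and using (G2),
$$\mathbb P\big(|\langle u,g_\phi(x)\rangle|\le t\|g_\phi\|\big)\le\mathbb E\min\{1,t\|g_\phi\|/|g_\phi|\}\le Ct\ln(e+1/t).$$
Since $\|g_\phi\|\ge\sigma/2$, every near-tie lies in this event with $t=\epsilon_\Omega/\sigma^2$. Adding the infeasible and corrupted pairs, the oracle is $\epsilon_1$-close to $\phi$, where $\epsilon_1=2\epsilon+Ct\ln(e+1/t)$.

If $\epsilon_1$ exceeds a small constant, the bound is trivial. Otherwise apply Theorem 1 with $\epsilon_1$, noting that $N(\mathcal F,\epsilon_1)\le N(\mathcal F,\epsilon)$. Lemmas 1 and 2 then give the hypotheses of Lemma 4 with $\nu=C\epsilon_1$. ∎

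## Appendix D: The Polynomial-Time Procedure (Proof of Theorem 3)

Let $K$ be a large absolute constant and put $\beta=K^{-2}$. Until the last paragraph, the constants $c,C$ do not depend on $K$. We may assume $\epsilon\le\beta^2$, since the bound is trivial otherwise.

Let $\mathcal V$ be the $d$-dimensional space of fields that corresponds to the given coefficient space. Put $h=g_\phi/|a+Bo|\in\mathcal V$. By hypothesis, $\big\||h|-1\big\|\le\beta$. Encode each answer as $\chi=\pm1$. We use the identity $\mathbb E[u\operatorname{sign}\langle u,v\rangle]=\sqrt{2/\pi}\,v/|v|$.

**Estimation.** Let $Y=\chi Y_0(x,u)$, where $\mathbb E[\langle Y_0,v\rangle^2\mid x]\le b^2|v|^2$ for all $v$. Let $\bar Y(x)$ be its conditional mean when every answer follows $\phi$. Let $(\Psi_j)$ be an orthonormal basis of a function space of dimension at most $d$.

The random function $\sum_j\langle Y,\Psi_j(x)\rangle\Psi_j$ has expected squared norm at most $b^2d$. With correct answers, its mean is the projection of $\bar Y$ onto that space. If the answer is wrong with probability at most $p$, Cauchy–Schwarz shows that the mean moves by at most $2b\sqrt p$.

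These bounds hold given any past. So, with probability at least $8/9$, the average over $n$ queries is within $2b\sqrt p+3b\sqrt{d/n}$ of the projection. Repeat this $O(\log(\log(1/\epsilon)/\delta))$ times, and keep the estimate with the smallest median distance to the others. This at most triples the error, and makes all the estimates below valid together with probability at least $1-\delta$.

**Initialization.** Query random pairs and take $Y=\sqrt{\pi/2}\,\chi u$. Then $\bar Y=h/|h|$, which is within $\beta$ of $h$. Estimation in $\mathcal V$ with $n=\lceil d/\beta^2\rceil$ gives $g_0\in\mathcal V$ with $\|g_0-h\|\le C\beta$. Let $\mathcal K\ni h$ be the ball in $\mathcal V$ with center $g_0$ and this radius. By (G1), $\|g_0\wedge h\|\le C\beta$.

**One batch.** Suppose that $g\in\mathcal K$ and $\|g\wedge h\|\le r$, where $K^2\epsilon\le r\le C\beta$. Then $Kr\le1$. Draw $(x,u)$, put $\mathbf n=g(x)/|g(x)|$, and query the pair
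$$\big(x,\ u-(1-Kr)\langle u,\mathbf n\rangle\mathbf n\big).$$
Its density relative to a random pair is at most $1/(Kr)$, so the answer is wrong with probability at most $K^{-3}$. For $Y=\sqrt{\pi/2}\,Kr\,\chi\,\mathbf n\wedge u$, we have
$$\bar Y=\frac{\mathbf n\wedge h}{\sqrt{\langle\mathbf n,h\rangle^2+|\mathbf n\wedge h|^2/(Kr)^2}},\qquad|\bar Y|\le Kr.$$

Consider the event that $|g|$ and $|h|$ are both within $K^{-1/4}$ of 1 and that $|g\wedge h|\le K^{3/4}r$. On this event, $\bar Y=(1+O(K^{-1/4}))\,g\wedge h$. By Markov's inequality and (G1), its complement has probability at most $CK^{-3}$. Hence $\|\bar Y-g\wedge h\|\le CK^{-1/4}r$.

Estimation in the space $\{g\wedge h':h'\in\mathcal V\}$ with $n=\lceil K^3d\rceil$ now gives $\hat Y$ with $\|\hat Y-g\wedge h\|\le CK^{-1/4}r$. Let $g'$ minimize $\|g\wedge g'-\hat Y\|$ over $\mathcal K$. This is a least-squares problem over a ball. Its coefficients and the required orthonormal basis come from explicit Gaussian moments, so the batch takes polynomial time.

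The error $\xi=g'-h$ satisfies $\|g\wedge\xi\|\le CK^{-1/4}r$ and $\|\xi\|\le C\beta$. The triangle inequality for sines of angles gives
$$|g|\,|h\wedge\xi|\le|h|\,|g\wedge\xi|+|\xi|\,|g\wedge h|.$$
The right side has mean at most $CK^{-1/4}r$. By (G1) and $\big\||g|-1\big\|\le C\beta$, the left side has mean at least $(c-C\beta)\|h\wedge\xi\|$. For large $K$, it follows that $\|g'\wedge h\|=\|h\wedge\xi\|\le r/2$.

**Output.** After $O(\log(1/\epsilon))$ batches, we have $g\in\mathcal K$ with $\|g\wedge h\|\le K^2\epsilon$. Also $\|g-h\|\le C\beta$, so both fields have norm near 1 and a positive inner product. Return the metric whose field is a positive multiple of $g$. Lemma 4 gives the stated bound. ∎
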